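# Cube-Root Asymptotics and Local Minima in Profiled Estimation of Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study generalized profiling on a single record of growing length $n$. The smoothing parameter is fixed, all components are observed with Gaussian noise, fitted values lie in a box, and a $C^2$ penalty couples neighboring observation times. The centered outer criterion has a Gaussian local limit generated entirely by jumps of the inner minimizer. If this limit is nondegenerate and the mean criterion has a quadratic minimum, the estimator converges to that minimum at rate $n^{-1/3}$, with a Chernoff-type law. Under the corresponding condition on the mean, retaining the penalty in the outer criterion gives root-$n$ normality.

For the Euler penalty and a large box, we prove nondegeneracy for nonlinear scalar polynomial equations with one parameter other than an intercept, and for the FitzHugh–Nagumo equations with unknown offset. In the latter case, the expected number of local minima in every parameter interval grows at least linearly in $n$, and intervals of root-$n$ length around the estimate have coverage tending to zero.

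## 1 Introduction

[Ramsay *et al.* 2007] estimate the parameters of a differential equation

$$\dot x(t)=f(x|\theta),\qquad x\in\mathbb R^d,\quad \theta\in\Theta\subset\mathbb R^p, \tag{1}$$

by two nested optimizations. Suppose that $y_k=s_k+\sigma\varepsilon_k$ is observed at time $k\tau$ for $k=1,\dots,n$. In a correctly specified model, $s_k=x(k\tau)$. Write $z_k$ for the value of a candidate smooth at time $k\tau$. The *inner optimization* computes

$$J_n(\theta)=\min_{z\in K^n}\{l(z)+\lambda P(z|\theta)\},\qquad l(z)=\sum_k|y_k-z_k|^2, \tag{2}$$

where $P$ measures departure from (1). The *outer optimization* discards the penalty and takes $\hat\theta_n$ to minimize

$$H_n(\theta)=l(\hat z(\theta)), \tag{3}$$

where $\hat z(\theta)$ solves (2). Among several solutions we take one with the smallest $l$, which makes $H_n$ lower semicontinuous.

The method is meant to give a fitting surface with few local minima, and an estimate whose variance can be found by differentiation. [Hooker, 2007] assumes that the inner minimizer is well defined, studies $\lambda\to\infty$, and derives gradients and a variance formula from the implicit function theorem. [Qi and Zhao, 2010] prove root-$n$ normality and efficiency when a fixed interval is sampled ever more densely and $\lambda\to\infty$ fast enough. They explicitly set aside records of increasing length, a question raised by Lele in the discussion of [Ramsay *et al.* 2007]. [Simpson and Conway, 2026] study bootstrap uncertainty by simulation.

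We show that on long records both aims can fail, because the inner minimizer of a nonlinear equation can jump as $\theta$ varies. We assume the following throughout.

**(A1)** $\Theta$ is compact and convex with nonempty interior, $K=[-M,M]^d$, $\lambda>0$ is fixed, and $P(z|\theta)=\sum_{k<n}S(z_k,z_{k+1},\theta)$, where $S$ is $C^2$ near $K\times K\times\Theta$.

**(A2)** The $\varepsilon_k$ are independent $N(0,I_d)$ and $\sigma>0$. The sequence $(s_k)$ is deterministic and bounded. For each $L$, the empirical distribution of its windows $(s_{k+1},\dots,s_{k+L})$ converges weakly to a law $\mu_L$.

The box plays the part of the bounded set of smooths in [Hooker, 2007]. For $f\in C^2$, (A1) covers linear splines with knots at the observation times and any fixed quadrature rule. After rescaling $\lambda$, the left-endpoint rule gives the *Euler penalty*

$$S(z,z',\theta)=|z'-F(z,\theta)|^2,\qquad F(z,\theta)=z+\tau f(z|\theta). \tag{4}$$

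Assumption (A2) covers equilibria, periodic solutions, and typical solutions for a compactly supported invariant measure.

Theorem 2.4 gives the local limit of $H_n$ under these assumptions alone, with no condition on the geometry of the inner minimizers. For a scalar parameter, at almost every point, the centered surface converges to a pure-jump Lévy process on the scale $1/n$ and to a multiple of Brownian motion on larger local scales. With conditions on the jumps and on the mean, Theorem 2.5 deduces linearly many local minima in expectation, and Theorem 2.6 deduces the cube-root law. Theorem 2.7 shows that $J_n$ behaves regularly. Section 3 verifies the conditions on the jumps for two families of equations, and the conditions on the mean in a FitzHugh–Nagumo model.

Cube-root limits go back to [Chernoff, 1964] and [Kim and Pollard, 1990], and [Seo and Otsu, 2018] treat dependent data. The general theorems assume envelope and covariance conditions on the criterion. Our main work is to derive such conditions for a criterion defined by a nonconvex problem in $dn$ variables. Discontinuity of an outer objective is known in bilevel optimization; see, for example, [Jiang *et al.* 2026]. Integrals over jump surfaces appear in [Mikkelsen and Hansen, 2018]. That jumps of a minimizer make squared increments grow linearly is familiar from shocks in Burgers' equation [Bec and Khanin, 2007].

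We do not treat unobserved components or growing $\lambda$. At fixed $\lambda$, the limit of $\hat\theta_n$ need not be the true parameter, although it is in Theorem 3.2(c). Our lower bounds on the frequency of jumps use outlying observations and can be very small, so we make no claim about the sample size at which the limits become accurate.

## 2 Theorems and Proofs

Below, $C$ and $c_0$ denote positive constants, and $C_L$ denotes a constant bounded by a polynomial in $L$. They may depend on the model and on fixed moment orders and test functions, but not on $n$ or $\delta$. Minimizers are selected measurably.

### 2.1 Preliminaries

We use two known theorems.

**Theorem 2.1** ([Anderson and Klee, 1952]). *For a convex function on an open convex subset of $\mathbb R^N$, the set where the subdifferential has dimension at least two has $\sigma$-finite $(N-2)$-dimensional Hausdorff measure. In particular, almost every line parallel to a given axis misses this set.*

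**Theorem 2.2** ([Kim and Pollard, 1990], Lemma 2.6 and Theorem 2.7). *A continuous Gaussian process on $\mathbb R^p$ whose increments all have positive variance almost surely has at most one minimizer. Further, suppose $Z_n\Rightarrow Z$ locally uniformly, where $Z$ is continuous, tends to $+\infty$ at infinity and has a unique minimizer. Then any tight sequence of minimizers of $Z_n$ converges in law to that minimizer.*

We also use two moment bounds. Rosenthal's inequality states that, for independent $Y_b$ and even $r$,

$$E\Big|\sum (Y_b-EY_b)\Big|^r\le C\Big\{\Big(\sum EY_b^2\Big)^{r/2}+\sum EY_b^r\Big\}. \tag{5}$$

Next, let $Y$ be a function of $n$ independent variables, and suppose that resampling any one of them changes $Y$ by at most $u$ in $L^r$. Burkholder's inequality for the Doob martingale gives

$$\|Y-EY\|_r\le C\sqrt n\,u. \tag{6}$$

The record can be cut into independent pieces. Let $B$ bound all the derivatives $|\partial P/\partial z_{k,i}|$. If $y_{k,i}>M+\lambda B$, the objective in (2) is strictly decreasing in $z_{k,i}$. Every minimizer then has $z_{k,i}=M$, whatever $\theta$ is, and the same holds with signs reversed. Call $k$ *pinned* if all coordinates of $y_k$ exceed $M+\lambda B$ in absolute value. Then $z_k$ is a known corner of $K$, and the problems to its left and right separate exactly.

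**Lemma 2.1.** *The data can be generated as follows. Each index is marked independently with probability $\pi\in(0,1/2]$, and each marked index receives a uniformly chosen corner. Given the marks, the $y_k$ are independent and each marked index is pinned at its corner. An unmarked $y_k$ has a continuous density $\rho_{s_k}$, where*

$$\tfrac12\phi_s\le\rho_s\le2\phi_s,\qquad |\partial_s\rho_s(y)|\le C(1+|y|)\rho_s(y),$$

*and $\phi_s$ is the $N(s,\sigma^2I)$ density.*

*Proof.* For each corner, choose a continuous, compactly supported density on the region pinned at that corner. Let $\bar\rho$ be their average. Take $\pi$ so small that $\pi\bar\rho\le\phi_s/2$ for all $s$ in a ball containing the signal, and put $\rho_s=(\phi_s-\pi\bar\rho)/(1-\pi)$. □

A *block* is a maximal run of unmarked indices. Given the marks, $H_n$ is a sum of independent block criteria and a term free of $\theta$. The block containing a given index has a length with geometric tails. Minkowski's inequality therefore gives, for the block lengths $L_b$,

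$$\Big\|\sum_b C_{L_b}\Big\|_r\le Cn. \tag{7}$$

### 2.2 The inner optimization

Fix a block of length $L$ and its neighboring corners, one or both of which are absent at the ends of the record. Put $N=dL$. The block has data $y\in\mathbb R^N$ with density $\rho$, and objective $l(z)+\lambda Q(z|\theta)$ on $K^L$. Here $l(z)=|y-z|^2$, and $Q$ includes the links to the corners. Let $A(y,\theta)$ be the set of minimizers and $H(\theta)$ the least value of $l$ on it. By compactness, limits of minimizers are minimizers.

Fix an interior point $\theta_0$ and put $g(z)=\partial_\theta Q(z|\theta_0)$. A *tie* is a point $y$ at which $A(y,\theta_0)$ has at least two elements and lies on a line. Let $\nu(y)$ be a unit vector along that line, and $\Sigma$ the set of ties. Define a measure on $\Sigma$ by

$$m(\mathcal E)=\sum_{i=1}^N\int\sum_{y\in \mathcal E\cap\ell}|\nu_i(y)|\,d\ell,$$

where the $i$th integral is over lines $\ell$ parallel to $e_i$, with $(N-1)$-dimensional Lebesgue measure. For $N=1$ this is counting measure.

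For $y\in\Sigma$, $r\in\mathbb R$ and $t\in\mathbb R^p$, set

$$a(r,t)=\operatorname*{argmin}_{a\in A(y,\theta_0)}\{\lambda\,t\cdot g(a)-2r\,\nu\cdot a\},\qquad \xi(r,t)=l(a(r,t))-l(a(r,0)). \tag{8}$$

The minimum value is concave in $r$, and $\nu\cdot a$ determines $a$. So for each $t$, the point $a(r,t)$ is unique for all but countably many $r$.

**Theorem 2.3.** *Fix $t_1,\dots,t_j$ and a continuous $\varphi:\mathbb R^j\to\mathbb C$ with $|\varphi(x)|\le C|x|^2$. Let $\Delta_\delta$ have entries $H(\theta_0+\delta t_u)-H(\theta_0)$, $u\le j$. As $\delta\downarrow0$,*

$$\delta^{-1}E\varphi(\Delta_\delta)\to I(\varphi)=\int_\Sigma\int_{\mathbb R}\varphi\big(\xi(r,t_1),\dots,\xi(r,t_j)\big)\,dr\,\rho(y)\,m(dy).$$

*The convergence is uniform in the signal on the block, and the limit is continuous in it.*

The proof depends on a stability bound for global minimizers.

**Lemma 2.2.** *For any $\theta_0\in\Theta$, let $A_\delta(y)$ be the union of $A(y,\theta)$ over $|\theta-\theta_0|\le\delta$, and let $R_\delta(y)$ be its diameter.*

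*(a) For every $r\ge0$, $E(1+|y|)^rR_\delta\le C_L\delta$.*

*(b) On any line parallel to $e_i$, the set where the $i$th coordinates of $A_\delta(y)$ have range at least $\eta$ has length at most $C_L\delta/\eta^2$.*

*Proof.* Put $U(z)=\{|z|^2+\lambda Q(z|\theta_0)\}/2$ and $\psi(y)=\max_z\{y\cdot z-U(z)\}$. The function $\psi$ is convex. The maximizers form $A(y,\theta_0)$, and each is a subgradient. The right partial derivative $\psi_i$ is nondecreasing in $y_i$, with values in $[-M,M]$. Hence

$$\omega_i^\kappa(y)=\psi_i(y+\kappa e_i)-\psi_i(y-\kappa e_i)\ge0\quad\text{satisfies}\quad\int\omega_i^\kappa\,dy_i\le4M\kappa. \tag{9}$$

Take $z^0\in A(y,\theta_0)$ and $z\in A(y,\theta)$ with $|\theta-\theta_0|\le\delta$. Since $z$ is at least as good as $z^0$ at $\theta$,

$$\gamma:=\psi(y)-y\cdot z+U(z)\le\tfrac\lambda2\{Q(z|\theta_0)-Q(z|\theta)-Q(z^0|\theta_0)+Q(z^0|\theta)\}\le C_L\delta|z-z^0|.$$

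Suppose $u=z_i-z_i^0>0$ and $\kappa u\ge2\gamma$. Then

$$\psi(y+\kappa e_i)\ge\psi(y)-\gamma+\kappa z_i\ge\psi(y)+\kappa(z_i^0+u/2).$$

Thus $\psi_i(y+\kappa e_i)\ge z_i^0+u/2$, while $\psi_i(y-\kappa e_i)\le z_i^0$. The case $u<0$ is symmetric, so

$$\kappa|u|\ge2\gamma\quad\Longrightarrow\quad|u|\le2\omega_i^\kappa(y). \tag{10}$$

For (a), choose $i$ to maximize $|u|$. Then $|z-z^0|\le\sqrt N|u|$, so (10) applies with $\kappa=C_L\delta$. It gives $R_\delta\le4\sqrt N\sum_i\omega_i^\kappa$. By Lemma 2.1, applied to the one factor of $\rho$ that contains $y_i$, the function $\sup_{y_i}(1+|y|)^r\rho(y)$ has integral at most $C_L$ over the other coordinates. Now use (9).

For (b), some $z$ has $|u|\ge\eta/2$, and $\gamma\le C_L\delta$. Taking $\kappa=C_L\delta/\eta$ gives $\omega_i^\kappa\ge\eta/4$, and (9) bounds the length. □

The oscillation $O_\delta$ of $H$ over $|\theta-\theta_0|\le\delta$ is at most $C_L(1+|y|)R_\delta$, and $R_\delta\le C_L$. Therefore

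$$EO_\delta^{\,r}\le C_L\delta\qquad(r=1,2,\dots). \tag{11}$$

*Proof of Theorem 2.3.* Consider the minimizers used at $\theta_0$ and at the points $\theta_0+\delta t_u$. Let $b_i$ be the range of their $i$th coordinates, and put $b^2=\sum b_i^2$. Split $\varphi(\Delta_\delta)$ into the terms $\varphi(\Delta_\delta)b_i^2/b^2$, read as zero when $b=0$. The $i$th term is bounded by $C_L(1+|y|)^2b_i^2$.

Multiply this term by $\chi(b_i/\eta)$, where $\chi$ is continuous and nondecreasing, zero on $[0,1]$ and one on $[2,\infty)$. By Lemma 2.2(a), this changes its expectation by at most $C_L\eta\delta$. Integrate the truncated term first along lines parallel to $e_i$. By Lemma 2.2(b), each line integral divided by $\delta$ is bounded by $C_L\eta^{-2}\sup_{y_i}(1+|y|)^2\rho$. This bound is integrable over lines, so it suffices to find the limit on almost every line.

By Theorem 2.1 applied to $\psi$, we may take a line on which every $A(y,\theta_0)$ is collinear. Only finitely many points $y^*$ of this line have a set $A(y^*,\theta_0)$ whose $i$th coordinates have range at least $\eta$, because each gives a jump of $\psi_i$ of at least that size. Outside any neighborhood of these points, the cutoff vanishes for small $\delta$. Indeed, $b_i=0$ for large $|y_i|$, and limits of minimizers are minimizers.

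Near such a point write $y=y^*+\delta re_i$. Up to terms free of $z$, the objective at $(y,\theta_0+\delta t)$ equals the objective at $(y^*,\theta_0)$ plus

$$\delta\{\lambda\,t\cdot g(z)-2rz_i\}+O(\delta^2), \tag{12}$$

with an error independent of $r$.

Let $a^+\in A(y^*,\theta_0)$ have the largest $i$th coordinate. For $r>0$, comparison with $a^+$ in (12) shows that every minimizer has $z_i\ge a_i^+-C_L/r$. If the neighborhood and $\delta$ are small, every minimizer also has $z_i\le a_i^++\eta/2$. So the cutoff vanishes for $r\ge2C_L/\eta$, and likewise for $r\le-2C_L/\eta$.

For fixed $r$, (12) shows that any limit of minimizers minimizes $\lambda t\cdot g(a)-2ra_i$ over $A(y^*,\theta_0)$. On this set $a_i=\nu_i\,(\nu\cdot a)+\text{constant}$. For almost every $r$, the minimizers therefore converge to $a(r\nu_i,t)$. Moreover $b_i^2/b^2\to\nu_i^2$ unless $b\to0$, in which case the cutoff vanishes.

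Bounded convergence in $r$ and the substitution $r\mapsto r/\nu_i$ leave the factor $|\nu_i|$ that appears in $m$. Integrating over lines and summing over $i$, we obtain $I(\varphi)$ with the cutoffs inserted. Now let $\eta\downarrow0$. Monotone convergence treats $\varphi(x)=|x|^2$ and shows that its integral is finite. Dominated convergence then treats general $\varphi$.

Finally, Lemmas 2.1 and 2.2(a) show that $\delta^{-1}E\varphi(\Delta_\delta)$ is Lipschitz in the signal, uniformly in $\delta$. This gives the last assertion. □

For a quantity attached to a block with left and right corners $a,a'$, define its average per observation by

$$\langle\,\cdot\,\rangle=\sum_{L\ge1}\pi^2(1-\pi)^L\,4^{-d}\sum_{a,a'}\int(\,\cdot\,)\,d\mu_L .$$

Put

$$D(t,t')=\Big\langle\int_\Sigma\int_{\mathbb R}\{\xi(r,t)-\xi(r,t')\}^2\,dr\,\rho\,dm\Big\rangle, \tag{13}$$

which is finite by (11). Call $\theta_0$ **rough** if $D(t,t')>0$ whenever $t\ne t'$. Since $\rho>0$, roughness depends on neither $\sigma$ nor the signal. If $f$ is affine in $x$ and the penalty is (4), the inner problem is strictly convex and $D=0$. The box alone creates no ties.

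At a tie, let $[\,\cdot\,]$ denote the value at the last point of $A(y,\theta_0)$ in the direction $\nu$, minus the value at the first. Call the tie *simple* if $g$ is affine on $A(y,\theta_0)$, as it is when there are only two minimizers. Then $a(r,t)$ switches between the two endpoints at

$$r=t\cdot v,\qquad v=\frac{\lambda[g]}{2|[z]|}.$$

Call $\theta_0$ **regular** if $m$-almost every tie in every block is simple.

Suppose $p=1$ and $\theta_0$ is regular. Let $\Pi$ be the block average of the image of $|v|\rho\,dm$ under $y\mapsto-\operatorname{sgn}(v)[l]$, with any mass at zero removed. This is the intensity of jumps of $H_n$, per observation and per unit of $\theta$. We have

$$D(t,t')=\varkappa|t-t'|,\qquad \varkappa=\int x^2\,\Pi(dx)=\frac\lambda2\Big\langle\int_\Sigma\frac{[l]^2\,|[g]|}{|[z]|}\,\rho\,dm\Big\rangle. \tag{14}$$

Also $\int|x|\,d\Pi<\infty$, by (11) and Theorem 2.3 with $\varphi(x)=\min(|x|,x^2/\eta)$ and $\eta\downarrow0$.

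**Lemma 2.3.** *(a) Almost every $\theta_0$ is regular.*

*(b) Let $p=1$. Suppose that in some block with two corners, on a set of ties of positive $m$-measure, $l$ is one-to-one on $A(y,\theta_0)$ and $[g]\ne0$. Then $\theta_0$ is rough.*

*Proof.* (a) For large $C_L$, the function

$$\max_z\{y\cdot z-|z|^2/2-\lambda Q(z|\theta)/2\}+C_L|\theta|^2$$

is jointly convex in $(y,\theta)$. Each $a\in A(y,\theta_0)$ gives the subgradient $(a,\,2C_L\theta_0-\lambda g(a)/2)$. At a tie that is not simple, these subgradients are not collinear. Apply Theorem 2.1 to lines parallel to each $e_i$, and then Fubini's theorem. There are only countably many choices of length and corners.

(b) Subtract the minimum value in (8) at $t'$ from that at $t$. The difference has $r$-derivative $-2\nu\cdot\{a(r,t)-a(r,t')\}$ almost everywhere, and its limits at $r=\pm\infty$ differ by $\lambda(t-t')[g]\neq0$. So $a(r,t)\ne a(r,t')$ on a set of positive length, and there the integrand of (13) is positive. □

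### 2.3 The outer optimization

Write $X_n=H_n-EH_n$.

**Theorem 2.4.** *Let $\theta_0$ be an interior point of $\Theta$.*

*(a) If $\delta_n\to0$ and $n\delta_n\to\infty$, then*

$$G_n(t)=\frac{X_n(\theta_0+\delta_nt)-X_n(\theta_0)}{\sqrt{n\delta_n}}\ \Rightarrow\ G(t)$$

*locally uniformly. Here $G$ is a continuous centered Gaussian process with $G(0)=0$ and $E\{G(t)-G(t')\}^2=D(t,t')$.*

*(b) Let $p=1$ and let $\theta_0$ be regular. Then $G$ is $\sqrt\varkappa$ times a two-sided Brownian motion. The finite-dimensional distributions of $X_n(\theta_0+t/n)-X_n(\theta_0)$ converge to those of a two-sided, mean-zero Lévy process with Lévy measure $\Pi$ and no Gaussian part.*

We first prove a maximal inequality.

**Lemma 2.4.** *For even $r>2p$, any $\theta_0\in\Theta$ and $\delta\ge1/n$,*

$$\Big\|\sup_{|\theta-\theta_0|\le\delta}|X_n(\theta)-X_n(\theta_0)|\Big\|_r\le C\sqrt{n\delta}.$$

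*Proof.* Let $\bar X_n=E(X_n\mid\text{marks})$. Resampling the mark at $k$ affects only the blocks between the nearest other marks. By (11), it changes $\bar X_n(\theta)-\bar X_n(\theta')$ by at most $C|\theta-\theta'|$ in $L^r$. Thus (6) gives

$$\|\bar X_n(\theta)-\bar X_n(\theta')\|_r\le C\sqrt n\,|\theta-\theta'|. \tag{15}$$

Apply (5) conditionally on the marks, and use (7), (11) and (15). For $u\ge1/n$ and $|\theta-\theta'|\le u$, we get $\|X_n(\theta)-X_n(\theta')\|_r\le C\sqrt{nu}$. The same bounds, applied to the sum of the block oscillations, show that the oscillation of $X_n$ on a ball of radius $2/n$ has $L^r$ norm at most $C$.

Take nets of mesh $2^{-j}\delta$ and size at most $C2^{jp}$, stopping when the mesh lies in $[1/n,2/n)$. Link each net to the previous one. The required norm is at most

$$C\sum_j2^{jp/r}\sqrt{n\delta2^{-j}}+C(n\delta)^{p/r}\le C\sqrt{n\delta}.\qquad\square$$

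*Proof of Theorem 2.4.* For any $\delta=\delta_n\to0$, we claim that

$$\frac1{n\delta}\sum_bE\{\varphi(\Delta_{\delta,b})\mid\text{marks}\}\to\langle I(\varphi)\rangle\quad\text{in probability}. \tag{16}$$

For a fixed length and pair of corners, the indicators that such a block starts at $k$ are finitely dependent. Their contribution has variance $O(1/n)$, and its mean converges by Theorem 2.3 and (A2). By (11), blocks longer than $L_0$ contribute at most $\sum_{L>L_0}C_L(1-\pi)^L$ in $L^1$, and the end blocks contribute $O(1/n)$. This proves (16).

By (15), $\bar X_n$ is negligible in both parts of the theorem.

For (a), condition on the marks. Quadratic choices of $\varphi$ in (16) give the limiting covariances, since squared block means are at most $C_L\delta^2$. The normalized fourth moments sum to $O_P(1/(n\delta))$, so Lyapunov's theorem gives the finite-dimensional limits. For tightness, cover a compact set by $C\epsilon^{-p}$ balls of radius $\epsilon$. By Lemma 2.4, for large $n$ the largest oscillation of $G_n$ on these balls has $L^r$ norm at most $C\epsilon^{1/2-p/r}$.

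For (b), the first assertion is (14). Take $\delta=1/n$, and let $Y_b$ be a fixed linear combination of the entries of $\Delta_{\delta,b}$. Conditionally on the marks, (11) gives

$$Ee^{i(Y_b-EY_b)}=\exp\{E(e^{iY_b}-1-iY_b)\}+O(C_{L_b}n^{-2}).$$

Both the left side and the exponential have modulus at most one. We may therefore multiply over blocks and apply (16) to the exponent.

At a simple tie with $v\ne0$, the path $t\mapsto\xi(r,t)$ vanishes at zero and has a single jump, of size $-\operatorname{sgn}(v)[l]$, at time $r/v$. If $v=0$, the path vanishes for $r\ne0$. Changing variables from $r$ to the jump time gives the stated Lévy exponent. □

For $p=1$, call an open interval a *well* if $H_n$ is smaller at some interior point than at both endpoints. Every well contains a local minimizer. At regular $\theta$, let $\beta_\pm(\theta)=\int\max(\pm x,0)\,\Pi(dx)$. By (11), the functions $EH_n/n$ are uniformly Lipschitz.

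**Theorem 2.5.** *Let $p=1$, and let $EH_n/n$ have Lipschitz constant at most $\Lambda$ on an interval $\mathcal I\subset\Theta$ for all large $n$. Suppose that, on a subset of $\mathcal I$ of positive measure, either $\beta_+\beta_->0$ or $\beta_++\beta_->\Lambda$. Then for large $n$, the expected maximal number of disjoint wells in $\mathcal I$ is at least $c_0n$.*

*Proof.* Fix a regular $\theta$ in that subset and in the interior of $\mathcal I$. The two increments $H_n(\theta\pm1/n)-H_n(\theta)$ have means bounded by $\Lambda$. After centering, they converge jointly to $(Y,-Y')$, where $Y$ and $Y'$ are independent copies of the Lévy process at time one.

If $\beta_+>0$, then $Y$ is unbounded above. If $\beta_+=0$, then $Y$ is $\beta_-$ minus the value of a driftless subordinator, so its support reaches $\beta_->\Lambda$. Thus $\Pr(Y>\Lambda)>0$, and similarly $\Pr(-Y'>\Lambda)>0$.

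Let $\mathcal V_n$ be the set of $\theta$ with $\theta\pm1/n\in\mathcal I$ at which both increments are positive. We have shown that $\liminf\Pr(\theta\in\mathcal V_n)>0$ on a set of positive measure. By Fatou's lemma, the expected length $E|\mathcal V_n|$ is eventually bounded away from zero. A maximal $2/n$-separated subset of $\mathcal V_n$ has at least $n|\mathcal V_n|/4$ points, and these are centers of disjoint wells. □

We turn to the estimator. Say that a criterion $\mathcal C_n$ has a *quadratic mean at $\theta^*$ on the scale $\delta_n$* if $\theta^*$ is interior and $q_n(\theta)=E\{\mathcal C_n(\theta)-\mathcal C_n(\theta^*)\}$ satisfies

$$\frac{q_n(\theta^*+\delta_nt)}{n\delta_n^2}\to\tfrac12t^\top\Gamma t\ \text{ locally uniformly},\qquad q_n(\theta)\ge c_0n|\theta-\theta^*|^2-Cn\delta_n^2\ \text{ on }\Theta, \tag{17}$$

with $\Gamma$ positive definite.

For a periodic signal, (17) follows from the usual identifiability condition. The mean increment of a block is then periodic in its position and bounded by $C_L|\theta-\theta'|$. Summing over positions and lengths gives a continuous function $h$, unchanged by shifts of the signal, with

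$$E\{H_n(\theta)-H_n(\theta')\}=n\{h(\theta)-h(\theta')\}+O(|\theta-\theta'|). \tag{18}$$

The same holds for $J_n$, with its own limit, if links between adjacent marks are counted as blocks of length zero. Thus (17) holds on the scales $n^{-1/3}$ and $n^{-1/2}$ whenever the limit has a unique minimizer that is interior and has a positive definite Hessian.

**Theorem 2.6.** *(a) Let $H_n$ have a quadratic mean at $\theta^*$ on the scale $n^{-1/3}$. Then $\hat\theta_n-\theta^*=O_P(n^{-1/3})$. If $\theta^*$ is rough, then*

$$n^{1/3}(\hat\theta_n-\theta^*)\ \Rightarrow\ \operatorname*{argmin}_t\{G(t)+\tfrac12t^\top\Gamma t\},$$

*and the limit is almost surely nonzero. If also $p=1$ and $\theta^*$ is regular, the limit has the law of $(4\varkappa/\Gamma^2)^{1/3}\,\mathcal Z$. Here $\mathcal Z$ has Chernoff's distribution, that of the minimizer of two-sided Brownian motion plus $t^2$.*

*(b) Let $\theta_0$ be rough. Suppose that, for some vectors $b_n$ and all $\theta$ in a fixed neighborhood of $\theta_0$,*

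$$|E\{H_n(\theta)-H_n(\theta_0)\}-b_n\cdot(\theta-\theta_0)|\le Cn|\theta-\theta_0|^2.$$

*Then any random set that contains $\hat\theta_n$ and has diameter $o_P(n^{-1/3})$ contains $\theta_0$ with probability tending to zero.*

*Proof.* We first show that at a rough point, for every unit vector $e$,

$$\liminf_{t\downarrow0}G(te)/\sqrt t<0\quad\text{almost surely}. \tag{19}$$

By (8), $D(ut,ut')=uD(t,t')$ for $u>0$. So $2^{j/2}G(2^{-j}e)$ is a stationary Gaussian sequence with positive variance. Lemma 2.2(a) gives $EO_{\epsilon\delta}O_\delta\le C_L\epsilon\delta$, and hence $|EG(\epsilon e)G(e)|\le C\epsilon$. The correlations of the sequence thus tend to zero. It is therefore ergodic and falls below $-1$ infinitely often, which proves (19).

Put $\delta=n^{-1/3}$, so that $\sqrt{n\delta}=n\delta^2$.

(a) By (17), Lemma 2.4 and Markov's inequality, for large $j$,

$$\Pr(2^j\delta<|\hat\theta_n-\theta^*|\le2^{j+1}\delta)\le C2^{-3j/2}.$$

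This gives the rate. Theorem 2.4 and (17) give convergence of the rescaled criterion to $G(t)+t^\top\Gamma t/2$. Since $E\sup_{|t|\le2^j}|G(t)|\le C2^{j/2}$, this process tends to infinity almost surely. Apply Theorem 2.2. By (19) the minimizer is nonzero, and Brownian scaling gives the last formula.

(b) Let $e_n=-b_n/|b_n|$, or any unit vector if $b_n=0$. It suffices to treat subsequences on which $e_n\to e$. For $|u|\le\epsilon\le t$ we have $b_n\cdot(te_n-u)\le0$. The event $|\hat\theta_n-\theta_0|\le\epsilon\delta$ therefore implies

$$G_n(te_n)\ge\inf_{|u|\le\epsilon}G_n(u)-2Ct^2\qquad\text{for all }t\in[\epsilon,1].$$

Let $n\to\infty$ using the portmanteau theorem, and then let $\epsilon\downarrow0$. The resulting upper bound is the probability that $G(te)\ge-2Ct^2$ throughout $(0,1]$, which is zero by (19). □

### 2.4 Retaining the penalty

Let $\tilde\theta_n$ minimize $J_n$, and put $\bar J_n=EJ_n/n$.

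**Theorem 2.7.** *(a) The gradients $\nabla\bar J_n$ are uniformly Lipschitz. Uniformly over the local minimizers $\theta$ of $J_n$ in a compact subset of the interior of $\Theta$, $|\nabla\bar J_n(\theta)|=O_P(n^{-1/4})$.*

*(b) If $J_n$ has a quadratic mean at $\theta^*$ on the scale $n^{-1/2}$, then*

$$\sqrt n(\tilde\theta_n-\theta^*)\Rightarrow N(0,\Gamma^{-1}\Omega\Gamma^{-1}),\qquad \Omega=\lim n^{-1}\operatorname{Var}\nabla J_n(\theta^*).$$

*Proof.* For fixed $\theta$ the inner minimizer is almost surely unique, because the convex function $\psi$ is differentiable almost everywhere. The Lipschitz function $J_n$ then has gradient $\sum_k\gamma_k(\theta)$, with bounded terms $\gamma_k=\lambda\partial_\theta S(\hat z_k,\hat z_{k+1},\theta)$. Lemma 2.2(a) gives

$$E|\gamma_k(\theta)-\gamma_k(\theta')|\le C|\theta-\theta'|, \tag{20}$$

which proves the first assertion.

Resampling $y_k$ changes $J_n(\theta)-J_n(\theta')$ by at most $C|\theta-\theta'|$ times the distance between the nearest pinned indices, or ends of the record, on either side. By (6) and chaining with $r>p$, the supremum of the centered increments of $J_n$ on a ball of radius $\delta$ has $L^r$ norm at most $C\sqrt n\,\delta$.

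At a local minimizer $\theta$, the smooth function $l(\hat z(\theta))+\lambda P(\hat z(\theta)|\cdot)$ touches $J_n$ from above, so its gradient vanishes. Hence $J_n(\theta+u)\le J_n(\theta)+Cn|u|^2$. It follows that $u\cdot\nabla\bar J_n(\theta)\le C|u|^2+O_P(n^{-1/2})$, uniformly. Taking $|u|=n^{-1/4}$ proves (a).

For (b), pinning shows that $\gamma_k$ agrees with a bounded function of $y_{k-j},\dots,y_{k+j}$ except with probability $Ce^{-c_0j}$. These approximations are finitely dependent, and their normalized variances converge by (A2). The normalized sum of the approximation errors has variance at most $Cje^{-c_0j}$. The central limit theorem for finitely dependent variables thus gives

$$W_n=n^{-1/2}\sum_k\{\gamma_k(\theta^*)-E\gamma_k(\theta^*)\}\Rightarrow N(0,\Omega).$$

By (20), the differences $\gamma_k(\theta)-\gamma_k(\theta^*)$ have covariances bounded by $C\min(|\theta-\theta^*|,e^{-c_0|k-k'|})$. Integrating the gradient along a segment shows that the centered increment from $\theta^*$ to $\theta^*+t/\sqrt n$ is $t\cdot W_n+o_P(1)$. The maximal bound gives tightness and the rate $n^{-1/2}$, as in Theorems 2.4 and 2.6. Theorem 2.2 completes the proof. □

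## 3 Calculations for particular equations

Throughout this section the penalty is (4).

**Theorem 3.1.** *Let $d=p=1$ and let $\theta_0$ be interior. Suppose that $f(\cdot|\theta_0)$ is a polynomial of degree at least two and that $\partial_\theta f(\cdot|\theta_0)$ is a nonconstant polynomial. Then for every $\lambda>0$, the point $\theta_0$ is rough for all sufficiently large $M$.*

The second example is the FitzHugh–Nagumo system used by [Ramsay *et al.* 2007],

$$\dot V=c\,(V-V^3/3+R),\qquad \dot R=-(V-\theta+bR)/c, \tag{21}$$

with $b,c>0$ known and $\theta\in\Theta=[-1,1]$.

**Theorem 3.2.** *For (21), fix any $\lambda,\tau>0$, and let $M$ be sufficiently large. The following hold for every $\sigma>0$ and every signal satisfying (A2).*

*(a) In every subinterval of $\Theta$ of positive length, the expected maximal number of disjoint wells of $H_n$ is eventually at least a positive multiple of $n$.*

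*(b) An interval that contains $\hat\theta_n$ and has length $o_P(n^{-1/3})$ covers any given interior point with probability tending to zero.*

*(c) Suppose also that $s_{k+u}=-s_k$ for some $u\ge1$ and all $k$, and that $\sigma$ is sufficiently large. Then $n^{1/3}\hat\theta_n$ converges in law to a positive multiple of Chernoff's distribution, while $\tilde\theta_n=O_P(n^{-1/2})$.*

The signal condition in (c) holds at $\theta=0$ for the rest state, and for a cycle symmetric about the origin that is sampled an even number of times per period. In these correctly specified cases both estimators converge to the true parameter, and the slower rate comes solely from discarding the penalty in (3).

### 3.1 Inner optimization

It suffices to exhibit ties in blocks of length one.

**Lemma 3.1.** *Let $F$ be a real polynomial of degree $q\ge2$ with $F''(x_0)\ne0$, and fix $\alpha,\lambda>0$. Put $W(x)=\alpha x^2+\lambda\{T-F(x)\}^2$, where $T$ has the sign of $F''(x_0)$. For large $|T|$ there is a slope $\mu$ for which $W(x)-\mu x$ has at least two global minimizers on $\mathbb R$, and all of them satisfy $|x|\le C|T|^{1/q}$.*

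*Proof.* We have $W''=2\alpha+2\lambda\{F'^2+(F-T)F''\}$, which is negative at $x_0$ for large $|T|$. So the superlinear function $W$ differs from its convex envelope on an interval. Let $\mu$ be the slope of the envelope there.

For $|x|\ge C|T|^{1/q}$ we have $W''(x)>0$ and $|W'(x)|\ge c_0|x|^{2q-1}$. Between two minimizers lies a local maximum of $W(x)-\mu x$, where $W'=\mu$ and $W''\le0$. Hence $|\mu|\le C|T|^{2-1/q}$. Every solution of $W'(x)=\mu$ therefore satisfies the stated bound. □

*Proof of Theorem 3.1.* Write $F$ and $F_\theta$ for $F(\cdot,\theta_0)$ and its $\theta$-derivative, with degrees $q\ge2$ and $j\ge1$. Take the right corner to be $a'=T=\pm M$, with the sign required by Lemma 3.1. For either left corner $a$, the objective is

$$W(z)-2\{y+\lambda F(a)\}z+\text{constant},\qquad\alpha=1+\lambda.$$

A suitable $y$ is therefore a tie, of $m$-measure one. Its minimizers are the same for both $a$, and they lie in $|z|\le CM^{1/q}$, which is inside $K$. On that range,

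$$\partial_zQ=-2F(a)+O(M^{2-1/q}),\qquad \partial_zg=-2F_\theta(a)+O(M^{1+(j-1)/q}).$$

Since $|F(a)|\ge c_0M^2$, the function $Q$ is strictly monotone there. As $l+\lambda Q$ is constant on the minimizers, $l$ is one-to-one on them.

If $j\ge2$, then $g$ is strictly monotone too. If $j=1$, the two values of $[g]$ differ by $2[z]\{F_\theta(M)-F_\theta(-M)\}\ne0$, so one of them is nonzero. Apply Lemma 2.3(b). □

*Proof of Theorem 3.2(a).* The parameter enters only the linear equation of (21), so $g$ is affine in $z$ in every block. Every interior $\theta$ is therefore regular.

Take one site $z=(V,R)$, with right corner $(-M,M)$ and left corner $(\pm M,M)$. Let the second coordinate of $y$ exceed $M+\lambda B$, which forces $R=M$. Up to affine terms, the objective in $V$ is the function $W$ of Lemma 3.1, with

$$F(V)=V+\tau c(V-V^3/3),\qquad T=-(1+\tau c)M,\qquad \alpha=1+\lambda+\lambda\tau^2/c^2,\qquad x_0=1.$$

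A suitable first coordinate of $y$ gives a half-line of ties, which has positive $m$-measure. The minimizers satisfy $|V|\le CM^{1/3}$. On that range, uniformly in $\theta$,

$$\partial_VQ=\pm\tfrac23\tau cM^3+O(M^{5/3}),\qquad \partial_Vg=-2\tau^2/c^2.$$

The two left corners thus give opposite signs of $[l]=-\lambda[Q]$ and the same nonzero $v$. So $\beta_+>0$ and $\beta_->0$ at every interior $\theta$, and every such point is rough. Theorem 2.5 applies. □

### 3.2 Outer optimization

*Proof of Theorem 3.2(b).* Expanding the residuals of the second equation gives

$$\lambda P(z|\theta)=\lambda P(z|0)-2\theta\sum_kw_k\cdot z_k+\lambda(n-1)(\tau/c)^2\theta^2. \tag{22}$$

The $w_k$ are bounded, and $w_k=w=\lambda(\tau/c)^2(1,b)$ for $1<k<n$. Hence, almost surely, $\hat z(\theta)=Z(y')$, where $y'_k=y_k+\theta w_k$ and $Z$ is the inner minimizer at $\theta=0$.

Let $Y$ be a function of $(y_k',Z_k(y'))$ with polynomial growth. We claim that

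$$\Big|\frac{d^j}{d\theta^j}EY\Big|\le C\sigma^{-j}\|Y\|_4, \tag{23}$$

where $C$ depends on $\sigma$ only through a lower bound for the probability that an index is pinned by $y'$.

Let $\mathcal U$ be the least $u\ge1$ such that the $u$ indices on each side of $k$ include a pinned index or run off the record. Then $Y1\{\mathcal U=u\}$ is a function of at most $2u+1$ Gaussian observations. The $j$th $\theta$-derivative of their density, divided by the density, has $L^2$ norm at most $C(\sqrt u/\sigma)^j$. Also $\|Y1\{\mathcal U=u\}\|_2\le\|Y\|_4\Pr(\mathcal U\ge u)^{1/4}$, which decays geometrically. The Cauchy–Schwarz inequality and summation over $u$ prove (23).

Each term $|y'_k-\theta w_k-Z_k|^2$ of $H_n$ is a quadratic in $\theta$ whose coefficients have this form. So every derivative of $EH_n/n$ is bounded uniformly in $n$, and Theorem 2.6(b) applies. □

### 3.3 The distribution of $\hat\theta_n$

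*Proof of Theorem 3.2(c).* The objective is invariant under $(y,z,\theta)\mapsto(-y,-z,-\theta)$, and $-s$ is a shift of the periodic signal $s$. The limits in (18), for both $H_n$ and $J_n$, are therefore even. By (22) and (23), they are smooth and the second derivatives converge. It remains to show that both second derivatives are positive on $\Theta$.

For $\sigma\ge1$ the pinning probability is bounded below, so (23) holds uniformly in $\sigma$. By (22), $J_n'=2\lambda(n-1)(\tau/c)^2\theta-2\sum w_k\cdot Z_k$. The limit for $J_n$ thus has second derivative $2\lambda\tau^2/c^2+O(1/\sigma)$, which is positive for large $\sigma$.

For $H_n$, write $Z_k=M\operatorname{sgn}(y_k')+\zeta_k$ coordinatewise. Then $\zeta_{k,i}=0$ unless $|y'_{k,i}|\le M+\lambda B$. So $y_k'\cdot\zeta_k$ is bounded and $\|\zeta_k\|_4=O(\sigma^{-1/4})$. For $1<k<n$,

$$E|y_k-Z_k|^2=E|y_k|^2+E\{|Z_k|^2-2y_k'\cdot\zeta_k\}+2\theta\,E\,w\cdot\zeta_k-2M\,E\,y_k\cdot\operatorname{sgn}(y_k').$$

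The first term is free of $\theta$. By (23), the next two have second derivatives $O(\sigma^{-5/4})$. For the last, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $u_i=(s_{k,i}+\theta w_i)/\sigma$, where $w_i$ is the $i$th coordinate of $w$. Then

$$E\,y_k\cdot\operatorname{sgn}(y_k')=\sum_i\big[s_{k,i}\{2\Phi(u_i)-1\}+2\sigma\phi(u_i)\big].$$

Differentiating twice gives, uniformly on $\Theta$,

$$h''(\theta)=4M\phi(0)|w|^2/\sigma+O(\sigma^{-5/4}),$$

which is positive for large $\sigma$.

Both criteria therefore satisfy (17) at $\theta^*=0$. This point is regular and rough, so Theorems 2.6(a) and 2.7(b) apply. □

The variance formula of [Hooker, 2007] differentiates along one branch of inner minimizers and has no term for ties. In the limit law above, the noise enters through the constant $\varkappa$ of (14), which is an integral over the ties alone.

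## References

[Anderson and Klee, 1952] R. D. Anderson and V. L. Klee (1952). Convex functions and upper semi-continuous collections. *Duke Mathematical Journal* 19, 349–357.

[Bec and Khanin, 2007] J. Bec and K. Khanin (2007). Burgers turbulence. *Physics Reports* 447, 1–66.

[Chernoff, 1964] H. Chernoff (1964). Estimation of the mode. *Annals of the Institute of Statistical Mathematics* 16, 31–41.

[Hooker, 2007] G. Hooker (2007). Theorems and calculations for smoothing-based profiled estimation of differential equations. Technical report.

[Jiang *et al.* 2026] X. Jiang, C. He, M. Hong and S. Zhang (2026). On the nature of regularity assumptions in bilevel optimization with constrained lower-level problem. arXiv:2605.14409.

[Kim and Pollard, 1990] J. Kim and D. Pollard (1990). Cube root asymptotics. *Annals of Statistics* 18, 191–219.

[Mikkelsen and Hansen, 2018] F. R. Mikkelsen and N. R. Hansen (2018). Degrees of freedom for piecewise Lipschitz estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 54, 819–841.

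[Qi and Zhao, 2010] X. Qi and H. Zhao (2010). Asymptotic efficiency and finite-sample properties of the generalized profiling estimation of parameters in ordinary differential equations. *Annals of Statistics* 38, 435–481.

[Ramsay *et al.* 2007] J. O. Ramsay, G. Hooker, D. Campbell and J. Cao (2007). Parameter estimation for differential equations: a generalized smoothing approach (with discussion). *Journal of the Royal Statistical Society, Series B* 69, 741–796.

[Seo and Otsu, 2018] M. H. Seo and T. Otsu (2018). Local M-estimation with discontinuous criterion for dependent and limited observations. *Annals of Statistics* 46, 344–369.

[Simpson and Conway, 2026] M. J. Simpson and E. Conway (2026). Quantifying parameter and predictive uncertainty with generalised profiling. arXiv:2612.21320.
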